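# Coalition-Truthful Block Building from Separable Candidates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Searchers and builders on Ethereum form private coalitions that distort block building. The Boost+ system removes the incentive to do so, but only for bundles that conflict with no other bundle. We study competing bundles and coalitions of any size. Our model has $m$ bundles and $n$ candidate blocks computed without access to bids. Candidates are *separable*: deleting one coalition's bundles does not change how the others execute. Each coalition is risk neutral and knows the best block made of its own bundles.

We first show that deterrence fails. A truthful, individually rational, budget-balanced mechanism that selects among submitted blocks and makes searcher–builder deviations unprofitable can lose a factor of nearly $n$ in welfare, as a blind lottery does. Our main result is that voluntary disclosure does exponentially better. We give a randomized, prior-free mechanism in which every coalition has a dominant strategy: use a single identity, bid truthfully, share its bundles with all builders, and submit all its candidates. This holds even with unlimited free identities. The mechanism needs no subsidy, and its expected welfare is within $O(\log m\log n)$ of the best candidate. A loss of $\Omega(\min\{n,\log m\})$ is unavoidable. If each coalition has at most one bundle and one bidding identity, the optimal loss is exactly $2$. Without separability, a loss of $n$ is again unavoidable.

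## I. Introduction

A few builders assemble most Ethereum blocks. A leading cause is *integration*, in which builders make private arrangements with the searchers who supply profitable transactions [2], [3].

Zhang, Yang, Nayak and Zhang [1] ask whether mechanism and system design can remove the incentive to integrate. Their system, Boost+, runs all builders' algorithms on a common pool of bundles inside a trusted execution environment (TEE). They prove that one searcher and one builder cannot gain from a joint deviation if the searcher's bundle is conflict-free.

That guarantee does not reach bundles that compete with one another. A builder can suppress a good block because it excludes a partner. Several searchers can coordinate their bids. One searcher can also pose as many, an attack that [1] leaves to future work. We ask: *how much welfare can a mechanism guarantee when coalitions may combine all of these deviations?*

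**Our approach.** We show that making coalitions unprofitable is essentially as costly as ignoring the bids. We therefore let a coalition register as one participant, and make it optimal for the coalition to do so and then behave honestly. Coalitions may still gain by forming, but they gain nothing from secrecy, exclusive order flow, or withheld blocks. This solution concept adapts the collusive dominant-strategy truthfulness of Chen and Micali [4].

### A. Overview of our solution

**Paying for influence.** Candidates are chosen with probabilities that grow smoothly with their bids. Each identity faces a random posted price, and its own bids are ignored when its chance of being offered a candidate is computed. An extra identity can raise that chance, but it pays more than the increase is worth.

**Rewarding candidates.** A builder receives a chance to fill the block with its own bundles. The reward is the logarithm of the factor by which its candidates raise the total weight. This covers any gain from withholding, and dividing the candidates among identities does not pay.

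**Buying out.** For a very valuable coalition, influence would be worth its price. We let the highest bidder buy out the lottery gradually, at a rate that keeps any helper identities paying for as long as they can help.

**Contributions.** The table gives our bounds on the optimal welfare ratio in the model of §III.

| Requirement | Ratio | Result |
|---|---|---|
| Disclosure, arbitrary coalitions and identities | $O(\log m\log n)$ and $\Omega(\min\{n,\log m\})$ | Theorems 1, 4 |
| Disclosure, one bundle and one bidder per coalition | $2$ | Theorems 2, 4 |
| Deterrence of searcher–builder pairs | between $n/(1+5\varepsilon)$ and $n$, for large enough $m=(n/\varepsilon)^{O(1/\varepsilon)}$ | Theorem 3 |
| Disclosure without separability | at least $n$ | Proposition 1 |

## II. Background

**Searchers and builders.** A searcher submits a *bundle* of transactions, with a bid that may depend on how the bundle executes. A builder arranges bundles into candidate blocks. The proposer publishes one block and keeps the net payments.

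**Locking.** A common pool does not prevent exclusivity. As observed in [1], a bundle can be programmed to do nothing except under a partner's algorithm. We call this *locking*.

**VCG.** The natural mechanism pools all candidates, selects the one with the largest total bid, and charges each bidder its externality. It fails against coalitions in two ways.

**Example 1.** Candidate $B_1$ holds two bundles of one coalition, worth $1$ in total. Candidate $B_2$ holds other bundles, worth $100$. If the coalition built $B_2$, it withholds $B_2$ and wins for free. Otherwise it bids $100$ on $B_1$ from each of two identities. It then wins, and both externality payments are zero.

## III. Overview and Modeling

### A. Game Theoretic Model

As in [1], the TEE is ideal, the proposer follows the protocol, and the set of bundles is fixed. There are at most $m\ge3$ bundles and at most $n\ge2$ candidates $B_k$. Each candidate belongs to a builder or to the protocol's own baseline algorithm.

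Searchers and builders are partitioned into coalitions, which we call *firms*. The mechanism does not know the partition. A firm maximizes its expected value minus its expected net payment. We make three assumptions.

1. **Fixed candidates.** Candidates are listed explicitly and computed without access to bids. A firm's strategy does not change the candidates of anyone else.
2. **Separability.** Deleting or locking bundles in a candidate leaves a valid block and does not change the execution, values or bids of other firms' remaining bundles. Firm $F$ has value $v_F(k)\ge0$ if all its bundles in $B_k$ run, between $0$ and $v_F(k)$ if some run, and $0$ if none runs.
3. **Solo blocks.** Each firm knows a best block made only of its own bundles. The value $V_F$ of this *solo block* is at least $v_F(k)$ for every $k$.

Separability permits arbitrary mutual exclusion and gas constraints, since these only determine which bundles can share a candidate. It rules out one firm's bundle changing the execution of another's within a candidate, as in backrunning.

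**Strategies.** A firm creates any finite number of identities and distributes its bundles and candidates among them. It may withhold candidates and lock bundles. Each identity $a$ submits a solo block of its bundles, a solo bid $\beta_a\ge0$, and bids $b_a(k)\in[0,\beta_a]$. Identities without bundles may also bid and be charged. An identity *owns* the candidates it submits.

In the *open strategy*, a firm uses one identity, submits all its candidates and its best solo block, locks nothing, and bids its true values.

### B. Block-building Mechanism

A mechanism observes simulated executions and bids. It outputs payments and either a sub-block of a submitted candidate or one submitted solo block. Any search that the protocol performs itself is represented by its baseline candidates.

**Definition 1.** A mechanism is *coalition-DSIC* if the open strategy maximizes each firm's expected utility, whatever the other firms do.

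The definition applies to whichever list of candidates a firm has produced, including a list with duplicates or with blocks tailored to its own bundles. We also require the following properties.

- *Individual rationality (IR):* the open strategy has non-negative utility.
- *Budget balance:* total net payments to the mechanism are non-negative.
- *Welfare ratio $\gamma$:* when all firms play openly, expected total value is at least $\mathrm{OPT}/\gamma$, where $\mathrm{OPT}=\max_k\sum_F v_F(k)$.

Our mechanisms satisfy IR and budget balance in every outcome. Our lower bounds assume them only in expectation, and they allow cash payments to builders.

## IV. Mechanism

We build the mechanism in three steps. §IV-A handles firms whose values are at most a constant times a scale $H$. §IV-B removes this restriction, and §IV-C removes the need to know the scale. Throughout,
$$\lambda=\ln m,\quad \Lambda=\ln(n+1),\quad L=\Lambda+6,\quad G=8L,\quad J=\lceil\log_2(32m^2)\rceil,\quad \Gamma=18JL .$$

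**Tickets.** A *ticket* gives an identity a mass $q$, on a candidate or on its solo block, for a total price $p$. Its *unit price* is $p/q$. Masses will be turned into probabilities by a common normalization.

Tickets on the same candidate at the same scale are nested: whenever a smaller one is served, so is every larger one. The *load* of a scale is therefore the sum over candidates of the largest mass on each, plus all solo masses. A firm's *surplus* is its expected utility before normalization. If its identities hold masses $q_{ak}$ on candidate $k$, that candidate contributes value at most $v_F(k)\max_a q_{ak}$, with equality under the open strategy.

### A. Paying for Influence at One Scale

Fix $H>0$, and put $r=H/(2m)$ and $\Theta=1024\lambda H$. Let the random price $P$ equal $H/m$ with probability $1/2$, and otherwise have density $1/(\lambda p)$ on $[H/m,H]$. Define
$$x(b)=\Pr[P<b],\qquad y(b)=\mathbb E[P\,\mathbf 1_{P<b}],\qquad \varphi(b)=\mathbb E[(b-P)^+].$$
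Let $t(b)=\min\{b,H\}$ if $b>H/m$, and $t(b)=0$ otherwise. For $b>H/m$ we have $x(b)\ge1/2$ and $y(b)=H/(2m)+(t(b)-H/m)/(2\lambda)$. Hence, for all $v,b\ge0$,
$$vx(b)-y(b)\le\varphi(v)\le(v-r)^+,\qquad y(b)\ge 2r\,x(b),\qquad y(b)\ge \frac{t(b)}{2\lambda}. \tag{1}$$

**Weights.** The *influence* of identity $a$ on candidate $k$ is $t_{ak}=0$ if $a$ owns $k$, and $t_{ak}=t(b_a(k))$ otherwise. Put $W_k=\sum_a t_{ak}$ and
$$\zeta(W)=\min\{1,\;e^{W/\Theta}/(n+1)^2\}.$$
With sums taken over submitted candidates, define
$$z_k=\zeta(W_k),\qquad Z=1+\sum_k z_k,\qquad \mu_k=z_k/Z .$$
Define $z_k^a$, $Z^a$ and $\mu_k^a$ in the same way, with $W_k-t_{ak}$ in place of $W_k$. Since $t_{ak}\le H$,
$$z_k/2\le z_k^a\le z_k,\qquad \mu_k/2\le\mu_k^a\le2\mu_k. \tag{2}$$
Let $z(a)$ be the sum of $z_k$ over the candidates that $a$ owns. On these candidates $z_k^a=z_k$. Set
$$D^a=Z^a-z(a),\qquad R_a=\ln(Z^a/D^a).$$

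**Packages.** The *package* of $a$ consists of the following tickets:

- on each candidate $k$ that it does not own, mass $\mu_k^a\,x(b_a(k))$ at total price $\mu_k^a\,y(b_a(k))$;
- on each candidate $k$ that it owns and for which $b_a(k)>r$, mass $\mu_k^a$ at unit price $r$;
- if $\beta_a>r$, solo mass $R_a$ at unit price $r$.

Its reported surplus is
$$u_a=\sum_{k\text{ not owned}}\mu_k^a\varphi(b_a(k))+\sum_{k\text{ owned}}\mu_k^a(b_a(k)-r)^++R_a(\beta_a-r)^+ .$$

**Claim 1.** The packages have total load at most $L$. In particular, $0\le u_a\le L\beta_a$.

*Proof.* By (2), the candidates contribute at most $2$. At most one identity has $z(a)>Z/2$, and its reward is at most $\ln Z^a\le\Lambda$. Every other identity has $D^a\ge(Z-z(a))/2\ge Z/4$, so $R_a\le z(a)/D^a\le4z(a)/Z$. These rewards sum to at most $4$. ∎

The next claim is the core of the analysis.

**Claim 2.** Fix the other firms' strategies. Let a firm have solo value $V\le4H$, and let $u$ be its package surplus under the open strategy. Suppose it plays any strategy, and the package of each of its identities $a$ is scaled by a factor $w_a\in[w/4,w]$. Then its true surplus from these packages is at most $wu$.

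*Proof sketch.* On another builder's candidate, only the firm's largest ticket matters for value, and the prices of its other tickets outweigh their influence. On the firm's own candidates, the payments also cover the increase in its rewards, whose sum telescopes. Finally, restoring withheld candidates adds more reward than it displaces. The full proof is in Appendix A.

### B. Buying Out a Scale

Let $\kappa(\beta)=\min\{1,(2-\beta/H)^+\}$. Let $\rho_a$ be the largest solo bid of the identities other than $a$, or $0$ if there are none, and put $\kappa_a=\kappa(\rho_a)$. The mechanism chooses $s_a\in[0,\kappa_a]$ to maximize
$$f_a(s)=s^2u_a+G\int_s^{\kappa_a}\bigl(\beta_a-H(2-\sigma)\bigr)\,d\sigma .$$
Identity $a$ receives its package with all masses and total prices scaled by $s_a^2$. It also receives a *buy-out ticket*, with solo mass $G(\kappa_a-s_a)$ and total price $GH\int_{s_a}^{\kappa_a}(2-\sigma)\,d\sigma$. Its reported surplus at this scale is $f_a(s_a)\ge0$.

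**Claim 3.** Let $a_1$ be an identity with the largest solo bid.

1. Only $a_1$ can have positive buy-out mass, and its unit price for it is at most $\beta_{a_1}$.
2. Every identity $a$ satisfies $s_{a_1}/2\le s_a\le s_{a_1}$.
3. The load of the scale is at most $9L$.

*Proof.* Put $d=2-\beta_a/H$. Then $f_a'(s)=2su_a+GH(d-s)$, which is positive for $s<d$. Claim 1 gives $u_a\le LH(2-d)$, so
$$f_a'(s)\le GH\bigl(d(1-s/4)-s/2\bigr).$$
This is negative for $2d^+<s\le1$. Therefore
$$\min\{\kappa_a,\kappa(\beta_a)\}\le s_a\le\min\{\kappa_a,2\kappa(\beta_a)\}.$$
For $a\ne a_1$ this forces $s_a=\kappa_a=\kappa(\beta_{a_1})$. For $a_1$ it gives $\kappa(\beta_{a_1})\le s_{a_1}\le2\kappa(\beta_{a_1})$. If $s_a<\kappa_a$, then $s_a\ge d$, so each unit bought costs $H(2-\sigma)\le\beta_a$. The load is at most $L+G=9L$. ∎

**Claim 4.** At a fixed scale, the open strategy maximizes the surplus of every firm, whatever its values.

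*Proof.* Let $V$ be the firm's solo value, $u$ its open package surplus, and $\rho$ the largest solo bid outside the firm. Write
$$I(s,s')=G\int_s^{s'}\bigl(V-H(2-\sigma)\bigr)\,d\sigma .$$
The open strategy earns $U=\max_{0\le s\le\kappa(\rho)}\{s^2u+I(s,\kappa(\rho))\}$.

In a deviation, let $a$ be $a_1$ if that identity belongs to the firm, and any of the firm's identities otherwise. Put $s=s_a$. By Claim 3 and its proof, the firm's packages are scaled by factors in $[s^2/4,s^2]$, and its buy-out surplus is at most $I(s,\kappa_a)$. Also $\kappa_a\le\kappa(\rho)$.

*Case 1: $V\le4H$.* By Claim 2 the firm earns at most $s^2u+I(s,\kappa_a)$. If $I(s,\kappa_a)\le0$, this is at most $\kappa(\rho)^2u\le U$. Otherwise the increasing integrand is positive at $\kappa_a$. Then $I(s,\kappa_a)\le I(s,\kappa(\rho))$, and the total is again at most $U$.

*Case 2: $V>4H$.* The integrand is at least $V/2$ everywhere. By Claim 1 the packages are worth at most $s^2LV\le I(0,s)$. The total is at most $I(0,\kappa(\rho))\le U$. ∎

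### C. Our Mechanism

> **Mechanism $\mathcal M_{\mathrm{open}}$**
>
> **(0)** With probability $1/2$, run a second-price auction on the solo bids, output the winner's solo block, and stop.
>
> **(1)** Give each identity $a$ its tickets from §IV-B at every scale $H=2^j$, $j\in\mathbb Z$, with $H\le16m^2\rho_a$. Each scale is computed from the reports of all identities.
>
> **(2)** If $\Gamma(\beta_a-4m\rho_a)$ strictly exceeds the total reported surplus of $a$'s tickets, then $a$ *exits*. All its tickets are replaced by solo mass $\Gamma$ at unit price $4m\rho_a$. Other identities' tickets are unchanged.
>
> **(3)** Place disjoint intervals in $[0,\Gamma]$. Each solo ticket gets an interval whose length is its mass. Each pair $(H,k)$ gets an interval whose length is the largest mass on $k$ at scale $H$.
>
> **(4)** Draw a uniform point in $[0,\Gamma]$.
> - In a solo interval, serve that ticket and output its solo block.
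> - At offset $\theta$ in the interval of $(H,k)$, serve its tickets of mass greater than $\theta$ and output their holders' bundles in $B_k$.
> - Elsewhere, output the empty block.
>
> Each served ticket pays its unit price to the proposer.

**Claim 5.** Step (1) issues positive mass at no more than $J$ scales, with total load at most $\Gamma/2$. If an identity exits, no other identity holds positive mass. Hence step (3) is feasible.

*Proof.* Let $\beta$ be the second-largest solo bid, or $0$ if there is only one. Positive mass for $a$ requires $\kappa_a>0$, so $H>\rho_a/2\ge\beta/2$. The highest bidder has tickets only at $H\le16m^2\beta$. Any other identity needs $r<\beta_a\le\beta$, so $H<2m\beta$. The interval $(\beta/2,16m^2\beta]$ contains at most $J$ powers of two, and each has load at most $9L$.

If $a$ exits, then $\beta_a>4m\rho_a$. Another identity $b$ has $\kappa_b>0$ only when $H>\beta_a/2>2m\beta_b$. In that case $r>\beta_b$, so its package is empty. It also neither buys out nor exits. ∎

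### D. Analysis of Our Mechanism

**Theorem 1.** Under Assumptions 1–3, $\mathcal M_{\mathrm{open}}$ is coalition-DSIC, IR and budget balanced, and it has welfare ratio $O(\log m\log n)$. Given the bids, it uses $O(n\log m)$ real operations per identity, including $\exp$ and $\ln$.

*Proof.* Every unit price is non-negative and at most the corresponding bid, which gives IR and budget balance. Only $J$ scales must be computed, and each $f_a$ is quadratic. This gives the running time.

*Incentives.* Fix a firm with solo value $V$, and let $\rho$ be the largest solo bid outside it. In step (0), no strategy earns more than $(V-\rho)^+$, which the open strategy earns.

For the remaining steps, let $U^H$ be the firm's open surplus at scale $H$. Its total open surplus is
$$\max\Bigl\{\sum_{H\le16m^2\rho}U^H,\ \ \Gamma(V-4m\rho)\Bigr\}.$$
In any deviation, each of its identities has $\rho_a\ge\rho$. There are three cases.

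- *One of its identities exits.* By Claim 5, the firm earns at most $\Gamma(V-4m\rho)$.
- *None exits, and $V\ge8m\rho$.* By Claim 5, it earns at most $\Gamma V/2\le\Gamma(V-4m\rho)$.
- *None exits, and $V<8m\rho$.* At a scale $H>16m^2\rho$, every unit price is at least $r>V$, so its surplus is at most zero. At a scale $H\le16m^2\rho$, all its identities receive their tickets, and Claim 4 bounds its surplus by $U^H$.

*Welfare.* Let all firms play openly, with $\mathrm{OPT}>0$. Write $T=2\Theta\Lambda=2048\lambda\Lambda H$, and choose the scale $H$ for which $2T\le\mathrm{OPT}<4T$. If some firm has $V_F>H$, step (0) alone contributes more than $H/2>\mathrm{OPT}/(2^{14}\lambda\Lambda)$.

Otherwise all values are at most $H$. At most $m$ firms have positive value, so every identity satisfies
$$H/m\le(\mathrm{OPT}-H)/m\le\rho_a\le H.$$
Thus every identity receives its tickets at scale $H$, none exits, and $s_a=1$.

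In the best candidate, the ignored bids are the owner's, worth at most $H$, and those of at most $H/m$, worth at most $H$ together. This candidate therefore has $W_k\ge\mathrm{OPT}-2H\ge T$ and $z_k=1$.

Call $k$ *good* if $W_k\ge T/2$. Every other candidate has $z_k<1/(n+1)$, so $\sum_{k\text{ good}}\mu_k\ge1/3$. An identity with $t_{ak}>0$ has value $t_{ak}$ for $k$, and by (2) it holds mass at least $\mu_k/4$ there. Expected welfare is at least
$$\frac1{2\Gamma}\sum_{k\text{ good}}\frac{\mu_kW_k}{4}\ \ge\ \frac{T}{48\Gamma}\ >\ \frac{\mathrm{OPT}}{192\,\Gamma}.$$
Both $\lambda\Lambda$ and $\Gamma$ are $O(\log m\log n)$. ∎

### E. Firms with One Bundle

The coalitions in [1] contain one bundle. For these, a simpler mechanism loses only a constant factor.

**Theorem 2.** Suppose Assumptions 1 and 2 hold, each firm has at most one bundle, and only identities holding a bundle may bid. Then there is a coalition-DSIC, IR and budget-balanced mechanism with welfare ratio $2$.

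*Proof.* Let $S(k)=\sum_a b_a(k)$ and $S_{-a}(k)=S(k)-b_a(k)$. Let $Q_a$ be the maximum of $S_{-a}$ over submitted candidates that $a$ does not own, or $0$ if there are none. Offer each candidate $k$ to $a$ at price $(Q_a-S_{-a}(k))^+$. Let $k^*$ maximize $S$.

If $Q_a\ge S_{-a}(k^*)$, then $k^*$ gives $a$ reported utility $S(k^*)-Q_a\ge0$. Any other $k$ gives at most $S(k)-Q_a$, so $k^*$ is a best offer. This condition holds for everyone except possibly the owner $o$ of $k^*$. If it fails for $o$, then $k^*$ is free for $o$, and so a best offer $k'$ for $o$ has $b_o(k')\ge b_o(k^*)$. If it holds for $o$, put $k'=k^*$.

Toss a fair coin. On heads, serve all bidders other than $o$ in $B_{k^*}$. On tails, serve only $o$ in $B_{k'}$, or nobody if $o$ is not a bidder. Served bidders pay their prices. Under open play, welfare is at least $\mathrm{OPT}/2$.

Every bidder receives a best offer with probability exactly $1/2$, and its prices do not depend on its bids. Withholding only removes offers. Moving a candidate to another identity can only raise $Q_a$. Locking can only lower the firm's value. Hence the open strategy is optimal. ∎

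## V. Limits of Deterrence and Disclosure

Theorems 3 and 4 hold already for *fixed tips*, where each bundle has one value whenever it is included and a firm's values add. Their proofs are in Appendix B.

**Definition 2.** Suppose every bundle and every builder has its own identity. A mechanism is *deterring* if no searcher gains by misreporting, and no searcher–builder pair raises its joint utility by misreporting or withholding.

This extends to all bundles the guarantee that [1] proves for conflict-free ones, where a builder can withdraw by bidding zero. We omit locking, which only weakens the requirement.

**Theorem 3.** For every $n\ge2$ and $\varepsilon\in(0,1]$ there is $m=(n/\varepsilon)^{O(1/\varepsilon)}$ such that every deterring, IR and budget-balanced mechanism in the sense of §III-B has welfare ratio at least $n/(1+5\varepsilon)$.

A lottery nearly matches this bound. It picks one of the $n$ candidate slots uniformly and runs it for free, leaving the block empty if that candidate was withheld. For fixed $\varepsilon$ and the same $m$, Theorem 1 achieves ratio $O(\log^2 n)$.

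**Theorem 4.** Consider coalition-DSIC, IR and budget-balanced mechanisms in the sense of §III-B.

1. Each has welfare ratio $\Omega(\min\{n,\log m\})$.
2. In the setting of Theorem 2, no ratio $\gamma<2$ is achievable for all $m$, even when $n=2$.

Finally, separability cannot simply be dropped.

**Proposition 1.** If a bundle's value may depend on whether other firms' bundles execute, then for $m\ge n+1$ every coalition-DSIC, IR and budget-balanced mechanism has welfare ratio $\gamma\ge n$.

*Proof.* Firm $j$ owns bundle $e_j$ and candidate $j$. One further firm owns bundle $d$. Every candidate contains all $n+1$ bundles. All values are zero unless every $e_j$ executes. When they all do, $d$ is worth $\delta>0$, and $e_j$ is worth $1$ in candidate $j$ and $0$ elsewhere.

Suppose firm $j$ locks $e_j$ to candidate $j$ and bids zero. The mechanism then observes open play in another instance, where $e_j$ is worthless and naturally fails in the other candidates. In that instance $\mathrm{OPT}=\delta$, and only the whole of candidate $j$ has positive value. The mechanism must run it with probability at least $1/\gamma$, and by IR it charges $j$ at most zero in expectation.

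So each of the $n$ firms earns at least $1/\gamma$ under open play. Budget balance and IR give $n/\gamma\le1+\delta$. Let $\delta\to0$. ∎

## VI. Discussion

**What disclosure achieves.** Under $\mathcal M_{\mathrm{open}}$, firms have no reason to hide their membership or to keep order flow exclusive. Mergers may still be profitable, and Theorem 3 shows what preventing this would cost. Builders are rewarded in block space, so a builder without bundles earns nothing.

**What remains open.** A factor of $\log n$ separates Theorems 1 and 4 when $n\ge\log m$. Our constants are far too large for deployment, and the mechanism often leaves the block empty. Theorem 1 is therefore an asymptotic result. We also do not treat algorithms that read bids, or new bundles that change the output of other builders' algorithms.

## VII. Related Work

**Block building.** Boost+ [1] supplies our architecture, the locking deviation, and the question we study. Letting participants contribute algorithms to a VCG mechanism goes back to Nisan and Ronen [6]. Chung and Shi [7] show that truthfulness together with resistance to miner–user collusion forces zero miner revenue. The first step in the proof of Theorem 3 is their argument applied to builders.

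**Collusion.** Chen and Micali [4] make it dominant for coalitions to report themselves in auctions of a single good in limited supply. Deckelbaum and Micali [5] show that exact efficiency is impossible under a general form of this notion in combinatorial auctions. We seek approximate efficiency, and our coalitions also control which outcomes are available. Exponential weights were used by McSherry and Talwar [8] to obtain approximate resistance to small coalitions. Our guarantee is exact for coalitions of every size.

**Sybil attacks.** False names are incompatible with efficiency in combinatorial auctions [9]. Pan et al. [10] characterize the second-price auction among symmetric, non-wasteful, truthful Sybil-proof mechanisms for one good. Mazorra [11] proves a linear lower bound on social cost for deterministic Sybil-proof cost sharing. Recent positive results concern clinching auctions [12]. The bid-independent menus in Theorem 2 follow the price-oriented view of Yokoo [13]. Random prices on a logarithmic scale and equal-revenue distributions are standard tools in prior-free auction design [14].

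## VIII. Conclusions

For mechanisms that select among fixed, separable candidates, deterring searcher–builder coalitions can cost as much welfare as choosing at random. Inducing coalitions to disclose themselves costs only a polylogarithmic factor, even with arbitrary membership and free identities. When each coalition has one bundle and one bidding identity, the cost is exactly two.

## Appendix A. Proof of Claim 2

Let $A$ be the firm's set of identities, $K$ the set of candidates it submits, and $v_k\le V$ its values. Put $T_k=\sum_{a\in A}t_{ak}$. Define the weights without the firm's influence:
$$z_k^0=\zeta(W_k-T_k),\qquad Z^0=1+\sum_kz_k^0,\qquad \mu_k^0=z_k^0/Z^0,\qquad D^0=1+\sum_{k\notin K}z_k^0 .$$
A single truthful identity submitting $K$ would have package surplus
$$u^0=\sum_{k\notin K}\mu_k^0\varphi(v_k)+\sum_{k\in K}\mu_k^0(v_k-r)^++(V-r)^+\ln\frac{Z^0}{D^0}.$$
Steps 1–3 bound the deviation by $wu^0$. Step 4 shows that $u^0\le u$.

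We need two estimates. The function $\ln\zeta$ is non-decreasing and $1/\Theta$-Lipschitz, and $Z^0\le Z^a$ for $a\in A$. Hence $\mu_k^0\ge\mu_k^a\bigl(1-(T_k-t_{ak})/\Theta\bigr)$, and by (2),
$$\mu_k^a\le\mu_k^0+2\mu_k(T_k-t_{ak})/\Theta. \tag{3}$$

Next, let $q_{ak}$ and $p_{ak}$ be the scaled mass and total price of $a$'s ticket on $k$. If $a$ does not own $k$, then (1) and (2) give
$$p_{ak}-rq_{ak}\ge\frac{p_{ak}}2\ge\frac12\cdot\frac w4\cdot\frac{\mu_k}2\cdot\frac{t_{ak}}{2\lambda}.$$
Since $\Theta\ge256\lambda V$, it follows that
$$p_{ak}-rq_{ak}\ge8wV\mu_kt_{ak}/\Theta. \tag{4}$$
If $a$ owns $k$, both sides of (4) are zero.

**Step 1: other candidates.** Let $k\notin K$, and let $a\in A$ maximize $q_{ak}$. By (1), (4) and then (3), the firm's surplus on $k$ is at most
$$v_kq_{ak}-p_{ak}-\sum_{b\in A\setminus\{a\}}p_{bk}\ \le\ w\mu_k^a\varphi(v_k)-8wV\mu_k\frac{T_k-t_{ak}}\Theta\ \le\ w\mu_k^0\varphi(v_k).$$

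**Step 2: the firm's candidates.** Let $k\in K$, and again let $a$ maximize $q_{ak}$. Since $q_{ak}\le w\mu_k^a$, (3) and (4) bound the surplus on $k$ by
$$(v_k-r)q_{ak}-\sum_{b\in A}(p_{bk}-rq_{bk})\ \le\ w\mu_k^0(v_k-r)^+-6wV\mu_kT_k/\Theta .$$
Summed over $K$, the negative terms equal $-6wVE$, where $E=\sum_{k\in K}\mu_kT_k/\Theta$.

**Step 3: rewards.** We show that
$$\sum_{a\in A}R_a\le\ln(Z^0/D^0)+6E. \tag{5}$$
If $C>0$ and $z_k'\ge z_ke^{-\delta_k}$ on some index set, Jensen's inequality gives
$$\ln\frac{C+\sum z_k}{C+\sum z_k'}\le\frac{\sum z_k\delta_k}{C+\sum z_k}. \tag{6}$$
Take
$$C=\max\Bigl\{D^0,\ \tfrac12\bigl(1+\textstyle\sum_{k\notin K}z_k\bigr)\Bigr\},\qquad Y=C+\sum_{k\in K}z_k .$$
Then $Y\ge Z/2$. By (2) and $z_k^a\ge z_k^0$, every $a\in A$ satisfies $1+\sum_{k\notin K}z_k^a\ge C$.

Number the identities in $A$ as $1,2,\dots$ so that $z(1)$ is largest. Put $Y_0=C$ and $Y_a=Y_{a-1}+z(a)$. Since $D^1\ge C$, we have $R_1\le\ln(Y_1/Y_0)$.

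For $a\ge2$ we have $z(a)\le Y/2$, so $Y-z(a)\ge\max\{Y_{a-1},Z/4\}$. Let $D'$ be $C$ plus the sum of $z_k^a$ over the candidates in $K$ that $a$ does not own. Then $D'\le D^a$ and $D'\le Y-z(a)$. Using (6) with $\delta_k=t_{ak}/\Theta$,
$$\begin{aligned}
R_a\le\ln\Bigl(1+\frac{z(a)}{D'}\Bigr)&\le\ln\Bigl(1+\frac{z(a)}{Y-z(a)}\Bigr)+\ln\frac{Y-z(a)}{D'}\\
&\le\ln\frac{Y_a}{Y_{a-1}}+4\sum_{k\in K}\frac{\mu_kt_{ak}}\Theta .
\end{aligned}$$
Summing gives $\sum_aR_a\le\ln(Y/C)+4E$. Applying (6) with $\delta_k=T_k/\Theta$, and then using $C\ge D^0$, gives
$$\ln\frac YC\le2E+\ln\frac{C+\sum_{k\in K}z_k^0}{C}\le2E+\ln\frac{Z^0}{D^0}.$$
This proves (5). The solo tickets therefore give surplus at most $w(V-r)^+\ln(Z^0/D^0)+6wVE$. Together with Steps 1 and 2, the total is at most $wu^0$.

**Step 4: withheld candidates.** Restoring the withheld candidates leaves $D^0$ and the existing $z_k^0$ unchanged, and raises $Z^0$ to some $Z'$. The two sums in $u^0$ total at most $(V-r)^+$. They are multiplied by $Z^0/Z'$ and gain non-negative terms, so they fall by at most $(V-r)^+(1-Z^0/Z')$. The last term of $u^0$ rises by $(V-r)^+\ln(Z'/Z^0)$, which is at least as large. Hence $u^0\le u$. ∎

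## Appendix B. Proofs of the Lower Bounds

We use Myerson's lemma [15]. If truthful bidding is optimal for a bidder with a single value $z\ge0$, then its service probability $X(z)$ is non-decreasing and its utility is $U(z)=U(0)+\int_0^zX$. IR gives $U(0)\ge0$.

Let $\mathcal P(\alpha,h)$ be the distribution on $[1,h]$ with $\Pr[\xi\ge z]=z^{-\alpha}$. It has an atom of mass $h^{-\alpha}$ at $h$. For $\xi\sim\mathcal P(\alpha,h)$ we have $\mathbb E\,U(\xi)\ge\int_1^hX(z)z^{-\alpha}dz$, so
$$\mathbb E[\xi X(\xi)]=\alpha\int_1^hX(z)z^{-\alpha}dz+h^{1-\alpha}X(h)\le\alpha\,\mathbb E\,U(\xi)+h^{1-\alpha}X(h). \tag{7}$$
For $\alpha=1$, the mean value is $\ell=1+\ln h$, while (7) bounds the expected payment by $X(h)$.

### A. Proof of Theorem 3

Put $\alpha=1+\varepsilon$, $h=(n/\varepsilon)^{1/\varepsilon}$, $s=\lceil(nh/\varepsilon)^2\rceil$ and $m=ns$. Builder $k$ has one candidate $B_k$ with $s$ bundles, and the candidates are disjoint. Values are independent draws from $\mathcal P(\alpha,h)$, whose mean is $\nu\ge1$.

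*Builders receive zero.* Fix a searcher $i$, a builder $j$, the submitted candidates, and the other bids. Let $p(z)$ be $i$'s expected payment and $g(z)$ be $j$'s expected net receipt when $i$ bids $z$. Truthful bidding is optimal under both payment rules $p$ and $p-g$, so Myerson's lemma makes $g$ constant. Changing bids one at a time shows that $j$ receives the same amount as when all values are zero. There, IR and budget balance force that amount to be zero.

*Candidates never hurt a searcher.* Since builders receive zero, deterring the pair $(i,j)$ means that withholding $B_j$ cannot raise $i$'s utility. By induction, a searcher in $B_k$ earns at least as much when all candidates are submitted as when only $B_k$ is.

*Counting utility.* Suppose only $B_k$ is submitted. A solo block is worth at most $h$, so the bundles of $B_k$ receive expected value at least $s\nu/\gamma-h$. We have $h^{1-\alpha}=\varepsilon/n$ and $h\le\varepsilon s/n$. By (7), their total expected utility is at least
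$$\frac{s\nu}{\alpha}\Bigl(\frac1\gamma-\frac{2\varepsilon}n\Bigr).$$

Now let all candidates be submitted. By budget balance, total utility is at most the expected value of the best candidate. Each candidate's value has standard deviation at most $h\sqrt s$, so this is at most $s\nu+nh\sqrt s\le(1+\varepsilon)s\nu$. Summing over $k$ gives
$$n/\gamma\le(1+\varepsilon)^2+2\varepsilon\le1+5\varepsilon .\qquad∎$$

### B. Proof of Theorem 4

**Part 1.** We may assume $m\ge64$. Put $N=\min\{n,\lfloor m^{1/6}/2\rfloor\}$, $h=\sqrt m$ and $s=\lceil4N^2h\rceil$, so that $Ns\le m$. The baseline supplies $N$ disjoint candidates with $s$ bundles each. One firm owns all the bundles of each candidate.

Draw $\xi_i\sim\mathcal P(1,h)$ independently. Bundle $i$ is worth $2h$ if $\xi_i=h$, and $0$ otherwise. A candidate's value has mean $2s$ and variance at most $4hs$. The expected value of the best candidate is therefore at most $2s+2N\sqrt{hs}\le3s$. By budget balance, some firm $F$ has expected utility at most $3s/N$.

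Let $F$ deviate by giving each of its bundles its own identity and bidding $\xi_i$. The reports are those of open play in a second instance, where these bundles belong to independent searchers with values $\xi_i$. Let $X_i$ be the probability that bundle $i$ is served given $\xi_i=h$. The firm's expected true value from $i$ is $2X_i$, and its expected payment for $i$ is at most $X_i$. Since the deviation does not pay, $\sum_iX_i\le3s/N$.

In the second instance, monotonicity bounds the expected value received by these bundles by $\ell\sum_iX_i$. The other firms receive expected value at most $3s$. Since $\mathbb E\,\mathrm{OPT}\ge s\ell$,
$$\frac1\gamma\le\frac3N+\frac3\ell ,$$
which gives $\gamma=\Omega(\min\{n,\log m\})$.

**Part 2.** Let $h$ be a large integer, $s=h^2$ and $v=s\sqrt\ell$. Firm $F$ owns a bundle $i$ of value $v$ and both candidates. The first candidate is $\{i\}$. The second consists of $s$ other bundles, held by independent searchers with values drawn independently from $\mathcal P(1,h)$.

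Suppose $F$ withholds the second candidate and bids $s$. The apparent optimum is $s$, and any other solo block is worth at most $h$. So $i$ is served with probability at least $1/\gamma-1/h$, and by IR the firm pays at most $s$ per unit of probability. Its utility under open play is thus at least $(v-s)(1/\gamma-1/h)$.

Let $q$ be the probability that $i$ is served under open play. The other searchers pay at most $s$ in expectation, so budget balance bounds $F$'s expected utility by $vq+s$. Hence $q\ge1/\gamma-o(1)$ as $h\to\infty$.

The second candidate's value has mean $s\ell$ and standard deviation at most $s$. None of its bundles is served together with $i$. Therefore
$$s\ell/\gamma\le v+(1-q)s\ell+s,$$
so $1/\gamma\le1-q+o(1)$. Combining the two bounds on $q$ gives $\gamma\ge2$. ∎
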